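# SEPARATION OF THE LEFT AND RIGHT SINGULARITIES OF A SIGNAL WITH NO CONDITION ON THEIR SPACING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how accurately left singularities $(x-t)_-^p$ can cancel right singularities $(x-t)_+^p$ when there are $K$ singular points in arbitrary positions. For noninteger $p>-\frac12$, the largest ratio of the $L^2(\mathbb R)$ norm of the right part to that of the whole sum is shown to be asymptotic to
$$\frac{K^{p+1}}{2|\sin\pi p|\sqrt{\Gamma(2p+3)\,\zeta(2p+2)}}.$$
The extremal points are asymptotically Cauchy distributed. For $0<p\le\frac12$ we add a Lipschitz background, bound the sum of the moduli of the coefficients, and sample with step $h$ in Gaussian noise. The minimax error for a smoothly weighted sum of the right coefficients in a window of width $h^{1/3}$ is then $\min(1,K^{p+3/2}h^{(1-p)/3})$, up to factors $K^\epsilon$ and $\sqrt{\log(1/h)}$. For $p=\frac12$, explicit nearly extremal signals are given.

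## 1. INTRODUCTION

Write $(x-t)_\pm^p$ for the function equal to $|x-t|^p$ when $\pm(x-t)>0$ and to zero otherwise. The sign is called the *type* of the singularity, right or left. In planar tomography $p=\frac12$, and the type tells on which side of a tangent line a discontinuity curve lies.

Katsevich and Ramm [5] studied a Lipschitz signal with finitely many such singularities, $0\le p\le\frac12$, sampled with step $h$. Their window has width of order $h^{1/3}$ and gives a coefficient with error $O(h^{(1-p)/3})$. They assume that the singular points are far apart, and they suggest reading off the type from the variation of the data on the two sides.

Without that assumption there is a new obstacle: a cluster of left singularities can imitate a cluster of right ones. We determine how good the imitation can be. With $K$ points and noninteger $p>-\frac12$, its best relative accuracy in $L^2$ is of order $K^{-p-1}$, however the points cluster. Theorem 1 gives the exact asymptotic constant and the limiting distribution of the extremal points.

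Theorem 2 treats the model of [5] with $0<p\le\frac12$, Gaussian noise, and a bound on the sum of the moduli of the coefficients. If all singularities are known to be right ones, a local sum of their coefficients can be estimated with error $O(h^{(1-p)/3})$ for every $K$. Allowing both types multiplies the error by $K^{p+3/2}$, up to the factors named in the abstract, until the error becomes of order one.

We have not found this question in the literature. The papers [4, 12] locate isolated singularities. The demixing guarantees of [8] require separated points within each component. The clustered problem in [2] concerns individual spikes seen through a single known kernel.

Our proofs reduce the question to comparing the weighted Bergman norms of a rational function on the two sides of a line that contains its poles. The closest results there are the following.

- Bernstein-type inequalities for rational functions [10] give related power bounds with unspecified constants.
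- Llinares and Vukotić [9] found the sharp constant for dividing out one zero of any multiplicity. Lemma 1 allows arbitrary zeros. It rests on Kulikov's theorems [6], which develop the method of Nicola and Tilli [11].
- A product $\Gamma\zeta$ like ours was computed in [1] for equal residues at the roots of unity. See [1, 3] for the optimality of that configuration in Chui's problem. Here the residues are free and the optimal density of the poles has to be found.

Section 2 sets up both problems and describes the estimator. The general theorems are proved in §3, and §4 treats $p=\frac12$. The lemmas are proved in the Appendix.

## 2. SEPARATING THE TWO TYPES OF SINGULARITIES

Let $p>-\frac12$ be a noninteger, and put $s=p+1$, $\gamma=2s+1$. Consider
$$f=f_++f_-,\qquad f_+=\sum_{k=1}^K a_k(x-t_k)_+^p,\qquad f_-=\sum_{k=1}^K b_k(x-t_k)_-^p,\tag{2.1}$$
with distinct real $t_k$ and real $a_k,b_k$. Expansion at $\pm\infty$ shows that $f\in L^2(\mathbb R)$ if and only if
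$$\sum a_kt_k^j=\sum b_kt_k^j=0\quad\text{for }0\le j<r:=\lfloor p+\tfrac32\rfloor.\tag{2.2}$$
In that case $f_\pm\in L^2$ as well. For $K>r$ define
$$\kappa_p(K)=\sup\{\|f_+\|_2/\|f\|_2:\ 0\ne f\in L^2\text{ of the form (2.1)}\}.$$
A point may carry both types. If this is forbidden, the supremum lies between $\kappa_p(\lfloor K/2\rfloor)$ and $\kappa_p(K)$, as a small translation of $f_-$ shows. Integer $p$ is excluded because $(x-t)_+^p+(-1)^p(x-t)_-^p$ is then a polynomial.

Let $\mathbb H=\{z=x+iy:y>0\}$. For $F$ analytic in $\mathbb H$ and real $v$ on $\mathbb R$ put
$$\|F\|^2=\int_{\mathbb H}|F|^2y^{2s-1}dx\,dy,\qquad Tv(z)=-is\int_{\mathbb R}v(t)(it-iz)^{-s-1}dt,$$
with the principal branch. For $v\in L^2$ and $\hat v(\xi)=\int ve^{-i\xi t}dt$ one has $Tv(z)=-i\Gamma(s)^{-1}\int_0^\infty\xi^s\hat v(\xi)e^{i\xi z}d\xi$. By Plancherel's theorem, $\|Tv\|=c_s\|v\|_2$ with $c_s>0$.

The formula $\int_0^\infty t^p(\alpha+\beta t)^{-p-2}dt=\beta^{-s}/(s\alpha)$, continued to $\beta=\pm i$, gives
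$$R(z):=Tf(z)=\sum_{k=1}^K\frac{c_k}{z-t_k},\qquad c_k=a_ke^{-i\pi s/2}+b_ke^{i\pi s/2}.\tag{2.3}$$
Every complex $c_k$ comes from exactly one real pair $(a_k,b_k)$. Put $R^*(z)=\overline{R(\bar z)}$. This is the transform of the signal obtained by reversing every type. Moreover,
$$-2i\sin(\pi s)\,e^{i\pi s/2}\,Tf_+=e^{-i\pi s/2}R-e^{i\pi s/2}R^*.\tag{2.4}$$
Hence, for $0\ne f\in L^2$,
$$\left|\,2|\sin\pi p|\,\frac{\|f_+\|_2}{\|f\|_2}-\frac{\|R^*\|}{\|R\|}\,\right|\le1.\tag{2.5}$$

For the statistical problem let $0<p\le\frac12$ and $0<h\le\frac12$. The data are
$$u_i=S(ih)+e_i,\qquad i\in\mathbb Z,$$
where the $e_i$ are independent $\mathcal N(0,\sigma^2)$. The signal belongs to the class $\mathcal S$ of functions $S=g+f$ with $f$ as in (2.1), $\operatorname{Lip}g\le C$, and $\sum(|a_k|+|b_k|)\le D$. Condition (2.2) is not imposed. The constants $C,D,\sigma>0$ are fixed.

Fix a real $\phi\in C_c^2(\mathbb R)$ with $\phi(0)=1$, put $\ell=h^{1/3}$, and define
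$$\theta(S)=\sum_k a_k\phi(t_k/\ell),\qquad \mathcal R(K,h)=\inf_{\tilde\theta}\sup_{S\in\mathcal S}E|\tilde\theta-\theta(S)|.$$
The value $\theta(S)$ is well defined because a nonzero sum (2.1) is not Lipschitz. If the window contains one singularity, at its center, then $\theta$ is its coefficient or zero according to its type.

It is convenient to replace $S(x)$ by $S(\ell x)/\ell$. In these *rescaled units*, with $\tau=\ell^2$,
$$u_i=S(i\tau)+\tau^{-1/2}e_i,\quad \operatorname{Lip}g\le C,\quad \sum(|a_k|+|b_k|)\le D\ell^{p-1},\quad\theta=\sum a_k\phi(t_k).\tag{2.6}$$
An error in these units must be multiplied by $\ell^{1-p}$ to return to the original ones. Put
$$\|v\|_\omega^2=\int v^2(1+|x|)^{-3-p}dx,\qquad v^\tau(x)=v(\tau\lfloor x/\tau\rfloor).$$

**A. Algorithm for estimating $\theta$ in the model (2.6).**

1. For $j\ge0$ let $I_j=[-2^j-1,2^j+1]$. Choose at most $K$ points $t\in\ell^{1/p}\mathbb Z$ within distance $1/\ell$ of $I_j$. Form the linear span of the corresponding functions $(x-t)_\pm^p$ and of the indicators of the intervals $[k,k+1)$, $k\in\mathbb Z$, that meet $I_j$. Let $S_j$ be a least squares fit to the data in $I_j$ from the union of all these spans.
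2. Put $\bar S=S_0^\tau$ for $|x|\le1$, and $\bar S=S_j^\tau$ for $2^{j-1}<|x|\le2^j$, $j\ge1$.
3. In a fixed $\|\cdot\|_\omega$-dense sequence in $\mathcal S$, take the first $\tilde S$ with $\|\tilde S-\bar S\|_\omega<\operatorname{dist}_\omega(\bar S,\mathcal S)+1$. Output $\theta(\tilde S)$.

No claim is made about computational cost.

## 3. BASIC PROPERTIES OF THE SEPARATION PROBLEM

Below, $c$ denotes positive constants independent of $K$ and $h$. Put
$$d\mu=\frac{dx\,dy}{4\pi y^2},\qquad U_F=4\pi|F|^2y^\gamma,\qquad\Lambda=\Gamma(2s+1)\zeta(2s).$$
Thus $\|F\|^2=\int U_F\,d\mu$. Let $U_F^\downarrow$ be the decreasing rearrangement of $U_F$ with respect to $\mu$.

**Lemma 1.** *If $\|F\|<\infty$ and $B$ is a Blaschke product of degree at most $n$, then*
$$\|BF\|^2\ge\int_0^\infty\Big(\frac{\lambda}{1+\lambda}\Big)^nU_F^\downarrow(\lambda)\,d\lambda\ge\binom{n+2s}{n}^{-1}\|F\|^2.\tag{3.1}$$
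*If $R\not\equiv0$ has the form (2.3) and its numerator has degree at most $n$, then $|R|\ge|BR^*|$ in $\mathbb H$ for some such $B$. For every $\Phi$ analytic in $\mathbb H$,*
$$\|\Phi R^*\|^2\le\binom{n+2s}{n}\|\Phi R\|^2.\tag{3.2}$$

Since $\binom{n+2s}{n}\sim n^{2s}/\Gamma(2s+1)$, this misses the desired constant only by the factor $\zeta(2s)$. The next two lemmas recover that factor. They concern a sequence $R_K$ of the form (2.3), with $K\to\infty$ possibly along a subsequence, such that
$$\|R_K^*\|=1,\qquad\sup_KK^s\|R_K\|<\infty.\tag{3.3}$$
Write $U_K=U_{R_K^*}$ and $\nu_K=K^{-1}\sum\delta_{t_k}$.

**Lemma 2.** *Under (3.3), the quantity $\varepsilon(\delta):=\limsup_K\int_{\{U_K<\delta\}}U_K\,d\mu$ tends to zero as $\delta\to0$.*

**Lemma 3.** *Assume (3.3). Let $R_K^*\to F\not\equiv0$ locally uniformly in $\mathbb H$, and let $\nu_K\to\nu$ vaguely. Put $Q_M=\{|x|\le M,\ 1/M\le y\le M\}$ and*
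$$\mathcal E=\lim_{M\to\infty}\liminf_K K^{2s}\int_{\{x+iKy\in Q_M\}}|R_K|^2y^{2s-1}dx\,dy.$$
*Then $\mathcal E\ge\Lambda\|F\|^2$. If equality holds and $U_F$ attains its maximum at $i$, then $d\nu=dx/(\pi(1+x^2))$.*

**Lemma 4.** *For each $\Lambda'>\Lambda$ and all large $K$ there is a nonzero $f\in L^2$ of the form (2.1) with $K^{2s}\|R\|^2\le\Lambda'\|R^*\|^2$.*

**Theorem 1.** *Let $p>-\frac12$ be a noninteger.*

(a) *For $K>r$ and $n=K-r-1$,*
$$\kappa_p(K)\le\frac{1}{2|\sin\pi p|}\left[1+\binom{n+2p+2}{n}^{1/2}\right].$$

(b) *As $K\to\infty$,*
$$\kappa_p(K)=\frac{K^{p+1}(1+o(1))}{2|\sin\pi p|\sqrt{\Gamma(2p+3)\zeta(2p+2)}}.$$

(c) *Suppose that a sequence of nonzero square integrable signals (2.1) satisfies $\|f_+\|_2/\|f\|_2\sim\kappa_p(K)$. Then, after a translation and a dilation of each signal, $\nu_K$ converges weakly to the standard Cauchy distribution.*

*Proof.* By (2.2), $R=O(z^{-r-1})$ at infinity, so its numerator has degree at most $K-r-1$. Part (a) follows from (2.5) and (3.2) with $\Phi=1$.

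For (b), by (2.5) and Lemma 4 it suffices to show that (3.3) and $K^{2s}\|R_K\|^2\to\Lambda_0$ imply $\Lambda_0\ge\Lambda$. We use the standard concentration-compactness scheme.

Fix $\delta$ with $\varepsilon(\delta)<1$. In $\{U_K\ge\delta\}$ choose a maximal set of points with mutual hyperbolic distances at least 2, starting from a maximum point of $U_K$. Since $|R_K^*|^2$ is subharmonic, the hyperbolic unit disc about each chosen point carries mass at least $c\delta$ of $U_K\,d\mu$. The number of points is therefore bounded.

Pass to a subsequence on which this number is constant and all mutual distances converge in $[0,\infty]$. Keep one point from each group whose distances stay bounded. We obtain points $z_j=x_j+iy_j$, $1\le j\le J$, depending on $K$, with $z_1$ the maximum point. Their mutual distances tend to infinity, and discs of a fixed radius about them cover $\{U_K\ge\delta\}$.

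The functions $R_{K,j}(z)=y_j^{\gamma/2}R_K(x_j+y_jz)$ also satisfy (3.3). Along a further subsequence, $R_{K,j}^*\to F_j$ locally uniformly and the corresponding measures $\nu_{K,j}$ converge vaguely. Here $U_{F_j}(i)\ge\delta$, and the covering property gives
$$\sum_j\|F_j\|^2\ge1-\varepsilon(\delta).$$

For fixed $M$ the sets $x_j+y_jQ_M$ are eventually disjoint, since each stays within a bounded distance of $z_j$. Their images under $x+iy\mapsto x+iy/K$ are then disjoint too. These images are the regions of integration in Lemma 3 for the sequences $R_{K,j}$. Consequently,
$$\Lambda_0\ge\sum_j\mathcal E_j\ge\big(\mathcal E_1-\Lambda\|F_1\|^2\big)+\Lambda(1-\varepsilon(\delta)).\tag{3.4}$$
The first bracket is nonnegative. Letting $\delta\to0$ proves (b).

In (c) we have $\Lambda_0=\Lambda$. Normalize so that $z_1=i$, and take any subsequence along which $R_K^*\to F_1$ and $\nu_K\to\nu$. Passing to further subsequences can only increase $\mathcal E_1$. Hence (3.4), with $\delta\to0$, gives $\mathcal E_1\le\Lambda\|F_1\|^2$. By Lemma 3, $\nu$ is the Cauchy distribution. Vague convergence to a probability measure implies weak convergence. ∎

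We turn to the noisy problem. Lemmas 5–7 are stated in the rescaled units (2.6), with $0<p\le\frac12$.

**Lemma 5.** *If $S=g+f$ with $g$ Lipschitz and $f$ as in (2.1), then*
$$|\theta(S)|\le cK^{p+1}(\|S\|_\omega+\operatorname{Lip}g).$$
*There is also a fixed $\psi$ with $\int\psi^2(1+|x|)^{3+p}dx<\infty$ such that $|\theta(S)-\int\psi S|\le c\operatorname{Lip}g$ whenever $f_-=0$.*

**Lemma 6.** *For $S\in\mathcal S$ one has $\|S^\tau-S\|_\omega\le c$ and $E\|\bar S-S\|_\omega^2\le cK\log(1/h)$.*

**Lemma 7.** *For every $\epsilon\in(0,1)$, the minimax error in (2.6) is at least $c_\epsilon\min(\ell^{p-1},K^{p+3/2-\epsilon})$.*

**Theorem 2.** *Let $0<p\le\frac12$ and $0<\epsilon<1$. In the Gaussian model of §2, for all $K\ge1$ and $0<h\le\frac12$,*
$$c_\epsilon\min\big(1,K^{p+\frac32-\epsilon}h^{\frac{1-p}3}\big)\le\mathcal R(K,h)\le c\min\big(1,K^{p+\frac32}h^{\frac{1-p}3}\sqrt{\log(1/h)}\big).$$
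*On the subclass $f_-=0$ the minimax error is at most $ch^{(1-p)/3}$. The constants depend only on $p,C,D,\sigma,\phi$, and $c_\epsilon$ also on $\epsilon$.*

*Proof.* The lower bound is Lemma 7. The zero estimator has error at most $D\|\phi\|_\infty$.

In Algorithm A, the difference $\tilde S-S$ has at most $2K$ singular points, and its background has Lipschitz constant at most $2C$. Also $\|\tilde S-S\|_\omega\le2\|\bar S-S\|_\omega+1$. Lemmas 5 and 6 bound the expected rescaled error by $cK^{p+3/2}\sqrt{\log(1/h)}$.

If $f_-=0$, use the estimator $\sum_iu_i\int_{i\tau}^{(i+1)\tau}\psi$. Its variance is at most $\sigma^2\|\psi\|_2^2$. Its mean is $\int\psi S^\tau$, which is within $c$ of $\theta(S)$ by the same two lemmas. ∎

In particular, let $K=\lceil h^{-\beta}\rceil$. Uniformly consistent estimation of $\theta$ is possible if $\beta<\frac{2(1-p)}{3(2p+3)}$, and impossible if $\beta$ exceeds this value.

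## 4. SQUARE-ROOT SINGULARITIES

For the tomographic exponent $p=\frac12$ the critical value of $\beta$ is $\frac1{12}$, and Theorem 1 has an explicit counterpart for each $K$.

**Theorem 3.** *For all $K\ge3$,*
$$\sqrt{\binom K3\Big/\zeta(3)}-1\ \le\ 2\kappa_{1/2}(K)\ \le\ \sqrt{\binom K3}+1.$$
*The lower bound already holds for the signal with*
$$t_k=-\cot\alpha_k,\quad a_k=\sin^2\alpha_k\cos4\alpha_k,\quad b_k=\sin^2\alpha_k\sin4\alpha_k,\qquad\alpha_k=\frac{\pi k}{K+1}.$$

*Proof.* The upper bound is Theorem 1(a) with $r=2$. For the lower bound put $N=K+1$, $w=(z-i)/(z+i)$, and
$$R^*=\frac{(z+i)^{-4}}{1-w^N},\qquad R=-\frac{(z+i)^{-4}w^{N-4}}{1-w^N}.$$
The poles of $R$ are the $K$ points $t_k$, with residues $(2iN)^{-1}\sin^2\alpha_k\,e^{-4i\alpha_k}$. In (2.3) we have $c_k=e^{-3\pi i/4}(a_k-ib_k)$, so $R$ is a constant multiple of the transform of the stated signal. Condition (2.2) holds because $R=O(z^{-3})$.

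By (A.1) below, the functions $(z+i)^{-4}w^k$ are orthogonal, with squared norms proportional to $\binom{k+3}3^{-1}$. Since $\binom{jN-1}3\ge j^3\binom K3$,
$$\frac{\|R^*\|^2}{\|R\|^2}=\frac{\sum_{j\ge0}\binom{jN+3}3^{-1}}{\sum_{j\ge1}\binom{jN-1}3^{-1}}\ge\frac1{\zeta(3)}\binom K3.$$
Now apply (2.5). ∎

For example, $182<\kappa_{1/2}(100)<202$. By Theorem 1(b), these explicit signals are asymptotically extremal.

## APPENDIX

Put $w=(z-i)/(z+i)$ and $G(w)=(z+i)^\gamma F(z)$. With $dA$ denoting area,
$$U_F=4^{-2s}\pi|G|^2(1-|w|^2)^\gamma,\qquad\|F\|^2=4^{-2s}\int_{|w|<1}|G|^2(1-|w|^2)^{2s-1}dA.\tag{A.1}$$
For $0<\|F\|<\infty$ define $M_F(\lambda)=(1+\lambda)^\gamma U_F^\downarrow(\lambda)$. We use two results of Kulikov [6, Theorems 2.1 and 3.1], transferred to $\mathbb H$ by (A.1).

**(K1)** $M_F$ is nondecreasing.

**(K2)** If $G$ lies in the Hardy space $H^q$ of the disc, where $q=2/\gamma$, then $M_F\le(4\pi)^{-2s}\big(\int_{\mathbb R}|F|^qdx\big)^\gamma$.

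Note that $2s\|F\|^2$ is the mean of $M_F$ under the probability measure $dP_0=2s(1+\lambda)^{-\gamma}d\lambda$.

*Proof of Lemma 1.* We may assume that $\deg B=n\ge1$. We first prove the hyperbolic form of Pólya's bound for the area of a lemniscate.

Let $\lambda(t)=\mu\{|B|<e^{-t}\}$. In the metric of curvature $-1$ this set has area $4\pi\lambda$. Let $L$ be its perimeter. The flux of $\nabla\log|B|$ through its boundary is $2\pi n$. Outside finitely many values of $t$, the isoperimetric inequality, the Cauchy–Schwarz inequality and the coarea formula give
$$16\pi^2\lambda(1+\lambda)\le L^2\le2\pi n\,(-4\pi\lambda').$$
Thus $\big(\log\frac\lambda{1+\lambda}\big)'\le-2/n$, and so $(\lambda/(1+\lambda))^n\le e^{-2t}$.

It follows that the decreasing rearrangement of $1-|B|^2$ is at most $1-(\lambda/(1+\lambda))^n$. The Hardy–Littlewood rearrangement inequality, applied to $\int(1-|B|^2)U_F\,d\mu$, gives the first inequality in (3.1). The second follows from (K1) and Chebyshev's inequality for two nondecreasing functions, because
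$$\int\Big(\frac\lambda{1+\lambda}\Big)^ndP_0=\binom{n+2s}n^{-1}.$$

If $z_j$ are the zeros of the numerator of $R$, then $|R/R^*|=\prod|z-z_j|/|z-\bar z_j|$. The factors with $z_j\notin\mathbb H$ are at least 1 in $\mathbb H$, and the remaining factors form $|B|$. Outside a compact subset of $\mathbb H$ one has $|B|\ge\frac12$. Hence $\|\Phi R\|<\infty$ implies $\|\Phi R^*\|<\infty$, and (3.2) follows from (3.1). ∎

*Proof of Lemma 2.* Apply Lemma 1 with $n=K$. Since $(\lambda/(1+\lambda))^K\ge1/e$ for $\lambda\ge K$, we get $\int_K^\infty U_K^\downarrow\le cK^{-2s}$.

By (K1) this integral is at least $M_{R_K^*}(K)(1+K)^{-2s}/(2s)$, so $M_{R_K^*}(K)\le c$. By (K1) again, $U_K^\downarrow(\lambda)\le c(1+\lambda)^{-\gamma}$ for $\lambda\le K$. Therefore
$$\int_{\{U_K<\delta\}}U_K\,d\mu\le\int_0^\infty\min\big(\delta,c(1+\lambda)^{-\gamma}\big)d\lambda+cK^{-2s},$$
and the assertion follows by dominated convergence. ∎

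*Proof of Lemma 3.* For $\eta>0$ define
$$\Theta_K(z,\eta)=\prod_k\frac{z-t_k-i\eta/K}{z-t_k+i\eta/K},\qquad X_K=R_K(z+i\eta/K),\qquad Y_K=\Theta_K\,R_K^*(z-i\eta/K).$$
The zeros of $\Theta_K$ cancel the poles of the last factor. So $X_K$ and $Y_K$ lie in $H^2(\mathbb H)$ as functions of $z$. On the real line $|\Theta_K|=1$ and
$$Y_K\overline{\Theta_K}=\overline{X_K}.\tag{A.2}$$

For fixed $z\in\mathbb H$, locally uniformly in $\eta$,
$$\Theta_K\to\Theta:=\exp\Big(-2i\eta\int\frac{d\nu(t)}{z-t}\Big),\qquad X_K\to0,\qquad Y_K\to\Theta F.$$
Let $\rho$ be the density of the absolutely continuous part of $\nu$, so that $\int\rho\le1$. By Fatou's theorem, $|\Theta(x,\eta)|=e^{-2\pi\eta\rho(x)}$ almost everywhere.

Regard the boundary values as functions of $(x,\eta)$, with the measure $\eta^{2s-1}dx\,d\eta$. The $L^2$ norms of $X_K$ and $Y_K$ both equal $K^s\|R_K\|$, so they are bounded. Products of a Poisson kernel in $x$ and the indicator of a compact interval in $\eta$ span dense subspaces of $L^1$ and $L^2$. Testing against them shows that:

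- $X_K\to0$ weakly in $L^2$;
- $\Theta_K\to\Theta$ weak-star in $L^\infty$;
- $Y_K$ converges weakly in $L^2$ to a function whose Poisson integral is $\Theta F$ for almost every $\eta$.

In particular $\Theta F\in H^2$ for these $\eta$. Hence $F$ has nontangential boundary values, nonzero almost everywhere, and the weak limit of $Y_K$ is $\Theta F$.

Let $v\in L^2$ be supported where $x+i\eta\in Q_M$, and put $v_K=v(1-\overline\Theta\Theta_K)$. By (A.2),
$$\langle Y_K,v_K\rangle=\langle Y_K,v\rangle-\langle\Theta\overline{X_K},v\rangle\to\langle\Theta F,v\rangle,\qquad\langle v_K,v_K\rangle\to\langle(1-|\Theta|^2)v,v\rangle.$$
The integral of $|Y_K|^2$ over $Q_M$ is the quantity in the definition of $\mathcal E$. It is at least $2\operatorname{Re}\langle Y_K,v_K\rangle-\langle v_K,v_K\rangle$. Choose $v=\Theta F/(1+\delta-|\Theta|^2)$ on $Q_M$. Letting $K\to\infty$, then $\delta\to0$, then $M\to\infty$, we obtain
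$$\mathcal E\ge\int_{\mathbb R}\int_0^\infty\frac{|F(x)|^2\eta^{2s-1}}{e^{4\pi\eta\rho(x)}-1}\,d\eta\,dx=\frac{\Gamma(2s)\zeta(2s)}{(4\pi)^{2s}}\int|F|^2\rho^{-2s}dx.\tag{A.3}$$
Since $\mathcal E<\infty$, we have $\rho>0$ almost everywhere. Hölder's inequality gives
$$\Big(\int|F|^q\Big)^\gamma\le\Big(\int|F|^2\rho^{-2s}\Big)\Big(\int\rho\Big)^{2s}\le\int|F|^2\rho^{-2s}.\tag{A.4}$$

We next check that $G\in H^q$. Let $\mathcal P$ denote the Poisson integral. From $\Theta F\in H^2$ and $|\Theta|\le1$ we get $\log|\Theta F|\le\mathcal P\log|F|$. Letting $\eta\to0$ gives $\log|F|\le\mathcal P\log|F|$. The same inequality holds for $G$, because $\log|z+i|$ is its own Poisson integral. Jensen's inequality now gives $|G|^q\le\mathcal P|G|^q$, and this harmonic majorant is finite by (A.4).

Thus (K2) applies and yields $2s\|F\|^2\le(4\pi)^{-2s}(\int|F|^q)^\gamma$. With (A.3) and (A.4), this proves $\mathcal E\ge\Lambda\|F\|^2$.

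Suppose that equality holds. Then $\int\rho=1$, $\rho$ is proportional to $|F|^q$, and $M_F$ is constant. The last fact gives $U_F(i)=\max U_F=2s\|F\|^2$. By (A.1) and the orthogonality of the powers of $w$, the function $G$ is constant. Therefore $\rho$ is proportional to $(1+x^2)^{-1}$, and $\nu$ has no singular part. ∎

*Proof of Lemma 4.* Fix an integer $m\ge\gamma$ and a nonzero polynomial $\Pi$ of degree $d$. Put $F=(z+i)^{-m}\Pi(w)$ and, for $K\ge m+d$,
$$R_K^*=\frac F{1+w^K},\qquad R_K=\frac{F^*w^K}{1+w^K}.$$
The only poles are simple and lie among the $K$ real solutions of $w^K=-1$. Since $R_K=O(z^{-m})$ and $m-2\ge p+\frac12$, the corresponding signal satisfies (2.2). By Fatou's lemma, $\liminf\|R_K^*\|\ge\|F\|$.

The function $G_1=|w^{m+d}(z+i)^\gamma F^*|$ is continuous on the closed disc and equals $|G|$ on the circle. By (A.1),
$$\|R_K\|^2=4^{-2s}\int G_1^2\,\frac{|w|^{2(K-m-d)}}{|1+w^K|^2}(1-|w|^2)^{2s-1}dA.$$
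As in [1], substitute $|w|^2=e^{-t/K}$. The mean of $|1+w^K|^{-2}$ over each arc of angle $2\pi/K$ is $(1-e^{-t})^{-1}$. Dominated convergence gives
$$K^{2s}\|R_K\|^2\to4^{-2s}\pi\|G\|_{H^2}^2\int_0^\infty\frac{t^{2s-1}dt}{e^t-1}=4^{-2s}\pi\,\Gamma(2s)\zeta(2s)\|G\|_{H^2}^2.$$

Here $G$ is a constant times $(1-w)^{m-\gamma}\Pi(w)$, and $(1-w)^{m-\gamma}$ is outer. By Beurling's theorem we can choose $\Pi$ so that $G$ is arbitrarily close to 1 in $H^2$. Then $\|F\|^2$ is arbitrarily close to $4^{-2s}\pi/(2s)$, which proves the lemma. ∎

*Proof of Lemma 5.* Let $\Phi=(z+i)^{-3}$. Then $|\Phi|\le1$ and $\|\Phi\|<\infty$. We claim that
$$\|\Phi Tv\|\le c\|v\|_\omega,\qquad\|\Phi Tg\|\le c\operatorname{Lip}g.\tag{A.5}$$

The part of $v$ in $|x|<2$ is handled by $\|Tv\|=c_s\|v\|_2$. For $j\ge1$ let $v_j$ be the part in $2^j\le|x|<2^{j+1}$. If $|z|\le2^{j-1}$, the definition of $T$ gives $|Tv_j(z)|\le c2^{-j(p+3/2)}\|v_j\|_2$. For all other $z$ one has $|\Phi|\le c2^{-3j}$. Thus
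$$\|\Phi Tv_j\|\le c2^{-j(p+3/2)}\|v_j\|_2\le c2^{-jp/2}\|v\|_\omega,$$
and summation proves the first bound. Since $T1=0$, we have $|Tg(z)|\le cy^{-p}\operatorname{Lip}g$. This proves the second.

Let $\tilde\phi=(\phi(x)+iy\phi'(x))\chi(y)$, where $\chi$ is an even smooth cutoff equal to 1 near zero. Then $\bar\partial\tilde\phi$ has compact support and is $O(|y|)$. The Cauchy–Pompeiu formula, with the two half-planes combined by conjugation, gives $\theta(S)=\mathcal L(Tf_+)$, where
$$\mathcal L(F)=-\frac2\pi\operatorname{Re}\Big(e^{i\pi s/2}\int_{\mathbb H}F\,\bar\partial\tilde\phi\,dx\,dy\Big).$$
By the Cauchy–Schwarz inequality, $|\mathcal L(F)|\le c\|\Phi F\|$. By (2.4), (3.2) and (A.5),
$$\|\Phi Tf_+\|\le cK^s\|\Phi T(S-g)\|\le cK^s(\|S\|_\omega+\operatorname{Lip}g).$$

Finally, $\mathcal L\circ T$ is bounded for $\|\cdot\|_\omega$, so it is represented by a function $\psi$ as stated. If $f_-=0$, then $\int\psi S-\theta(S)=\mathcal L(Tg)$, and (A.5) applies. ∎

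*Proof of Lemma 6.* For $k(x)=x_\pm^p$, and also for its truncations $\min(x_\pm^p,\text{const})$,
$$|k(x)-k(x')|\le c\Delta(\Delta+|x|)^{p-1}\quad\text{if }|x-x'|\le\Delta.\tag{A.6}$$
So every translate of $k$ satisfies $\|k^\tau-k\|_\omega^2\le c\tau^{2p+1}\log(1/h)$. Since $\ell^{2p-2}\tau^{2p+1}=h^{2p}$ and $|g^\tau-g|\le C\tau$, the triangle inequality gives the first assertion.

The singular terms at distance greater than $1/\ell$ from $I_j$ have total Lipschitz constant at most $D$ on $I_j$. Rounding the other singular points toward zero to $\ell^{1/p}\mathbb Z$ changes $S$ by at most $D$. Therefore one of the spans in Algorithm A contains a function $S'$ with $|S-S'|\le C+2D$ on $I_j$. The spans have dimension at most $d=c(2^j+K)$, and their number $N$ satisfies $\log N\le cK(j+\log(1/h))$.

Write $|v|_j^2=\tau\sum_{i\tau\in I_j}v(i\tau)^2$. The least squares property gives $|S_j-S'|_j^2\le2\langle u-S',S_j-S'\rangle_j$. Hence
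$$|S_j-S'|_j\le2|S-S'|_j+2\max_\Pi|\Pi(u-S)|_j,$$
where $\Pi$ runs over $N$ nonrandom orthogonal projections of rank at most $d+1$. The expected maximum of $N$ chi-square variables with at most $d+1$ degrees of freedom is at most $c(d+\log N)$. Thus
$$E|S_j-S|_j^2\le c\big(2^j+K(j+\log(1/h))\big).$$
Multiplying by $c2^{-j(3+p)}$ and summing over $j$ bounds $E\|\bar S-S^\tau\|_\omega^2$ by $cK\log(1/h)$. ∎

*Proof of Lemma 7.* We compare two priors with matching moments, a method used in [7]. Fix a small $\beta\in(0,\frac12)$ and an odd $n>3+1/\beta$. With a small constant $c_0\le1$ put
$$N=\Big\lfloor c_0\min\big(K^{1/(1+\beta)},\ \ell^{-(1-p)/(p+3/2-\beta)}\big)\Big\rfloor,\qquad A=N^{p+3/2-\beta},\qquad L=\lceil N^\beta\rceil.$$
Then $N\tau\le1$.

For small $c_1$, the two signals $\pm c_1(x^p-x)\mathbf 1_{[0,1]}$ belong to $\mathcal S$ and have $\theta=\pm c_1$. The laws of their data are within total variation distance $\frac12$. So the minimax error is always at least $c$. Since $\beta$ is arbitrary, it remains to prove the lower bound $cA$ for all sufficiently large $N$.

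Choose a real Schwartz function $m_+$ with $\hat m_+\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\int\phi m_+=1$. Define $\hat m_-(\xi)=-e^{-i\pi s\operatorname{sgn}\xi}\hat m_+(\xi)$. Away from zero the Fourier transform of $x_\pm^p$ is $\Gamma(s)|\xi|^{-s}e^{\mp i\pi s\operatorname{sgn}\xi/2}$. Hence $m_+*x_+^p+m_-*x_-^p=0$. Since $m_\pm$ decay rapidly, the function
$$g_L(x)=\sum_\pm\int_{-L}^Lm_\pm(t)(x-t)_\pm^p\,dt$$
has Lipschitz constant $O(L^{-k})$ for every $k$.

Divide $[-L,L]$ into cells of length $1/N$. On each cell split $m_+dt$ and $m_-dt$ into their positive and negative parts. This produces $J\le8LN$ pieces $d_jP_j$, each with its type. Here $|d_j|\le c/N$, and $P_j$ is a probability measure on one cell.

For $k=3,5,\dots,n-2$ take the triple $(1,1,-2^{1/k})$, familiar from [13]. Let $\alpha_1,\dots,\alpha_I$ be all products formed by taking one entry from each triple. Then
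$$\sum_l\alpha_l^k=0\quad(k=3,5,\dots,n-2),\qquad W:=\sum_l\alpha_l>0.\tag{A.7}$$
Let $t_{jl}\sim P_j$ be independent, and let $k_j=\min(x_\pm^p,N^{4p})$, with the type of the $j$th piece. Define
$$V_j(x)=Ad_j\sum_l\alpha_l\big[k_j(x-t_{jl})-Ek_j(x-t_{jl})\big],\qquad S=\sum_jV_j.$$

The function $x_\pm^p-k_j$ has Lipschitz constant at most $N^{-2}$. So $S$ is the sum of three terms: the singular part $\sum Ad_j\alpha_l(x-t_{jl})_\pm^p$, the function $-AWg_L$, and a function with Lipschitz constant at most $cAN^{-2}$. The Lipschitz constants of the last two terms tend to zero as $N\to\infty$. There are at most $cN^{1+\beta}$ singular points, and the moduli of the coefficients sum to at most $cA$. Thus $\pm S\in\mathcal S$ for small $c_0$ and large $N$. Moreover,
$$\theta(S)=A(W+O(1/N))\ge AW/2.$$

It remains to compare the laws of the data under $S$ and $-S$. By (A.6), the sequence $v_j=(\tau^{1/2}V_j(i\tau)/\sigma)_{i\in\mathbb Z}$ is square summable, with norm at most
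$$\eta=cAN^{-1}N^{-p-1/2}\sqrt{\log N}=cN^{-\beta}\sqrt{\log N}.$$
By centering and (A.7), every linear functional of $v_j$ has vanishing odd cumulants of orders below $n$. Its odd moments of those orders vanish as well.

Let $Z$ be a standard Gaussian sequence. Let $q_\pm$ be the densities of the laws of $Z\pm v_j$ with respect to the law of $Z$. With $v_j'$ an independent copy of $v_j$,
$$E\big(q_+(Z)-q_-(Z)\big)^2=4E\sinh\langle v_j,v_j'\rangle\le8\eta^{2n}.$$
Change the signs of the independent $v_j$ one at a time. Adding an independent term does not increase total variation distance. Hence the laws of $Z\pm\sum_jv_j$ are within $2J\eta^n$ of each other, and this tends to zero by the choice of $n$.

The values of $\theta$ under the two priors are at least $AW/2$ and at most $-AW/2$, respectively. Every estimator therefore has worst-case expected error at least $cA$. ∎

## REFERENCES

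1. E. Abakumov, A. Borichev, and K. Fedorovskiy, *Chui's conjecture in Bergman spaces*, Math. Ann. **379** (2021), 1507–1532.
2. D. Batenkov, G. Goldman, and Y. Yomdin, *Super-resolution of near-colliding point sources*, arXiv:1904.09186.
3. E. Bezrukov, *Proof of the generalized Chui conjecture*, arXiv:2609.03134.
4. A. Goldenshluger, A. Tsybakov, and A. Zeevi, *Optimal change-point estimation from indirect observations*, Ann. Statist. **34** (2006), 350–372.
5. A. I. Katsevich and A. G. Ramm, *Nonparametric estimation of the singularities of a signal from noisy measurements*, Proc. Amer. Math. Soc. **120** (1994), 1121–1134.
6. A. Kulikov, *Functionals with extrema at reproducing kernels*, Geom. Funct. Anal. **32** (2022), 938–949; arXiv:2203.12349.
7. O. Lepski, A. Nemirovski, and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields **113** (1999), 221–253.
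8. Y. Li and Y. Chi, *Stable separation and super-resolution of mixture models*, arXiv:1506.07347.
9. A. Llinares and D. Vukotić, *Extremal problems for vanishing functions in Bergman spaces*, arXiv:2012.05091.
10. T. S. Mardvilko and A. A. Pekarskii, *Direct and inverse theorems of rational approximation in the Bergman space*, Sb. Math. **202** (2011), 1327–1346.
11. F. Nicola and P. Tilli, *The Faber–Krahn inequality for the short-time Fourier transform*, Invent. Math. **230** (2022), 1–30.
12. Y. Wang, *Jump and sharp cusp detection by wavelets*, Biometrika **82** (1995), 385–397.
13. H. Yoshida, *Construction of higher order symplectic integrators*, Phys. Lett. A **150** (1990), 262–268.
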